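\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\UH}{\mathcal{UHIT}}
\newcommand{\UN}[1]{\mathcal{UHIT}'_{\delta=#1}}
\newcommand{\Fd}{\mathcal{F}_3}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\sm}{\setminus}
\newcommand{\ol}{\overline}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\NI}{NI}

\begin{document}
\pagestyle{plain}

\title{Prime factorisation of almost all nonsingular unsatisfiable hitting clause-sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Unsatisfiable hitting clause-sets (UHITs) are the partitions of the boolean hypercube into subcubes. To classify the nonsingular UHITs by their deficiency $k$, the number of clauses minus the number of variables, Kullmann and Zhao introduced clause-irreducible UHITs, and asked for a prime factorisation into these. Factorisations always exist, but in general they are not unique, and the number of primes grows factorially with the deficiency.

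We answer the question in the typical case. For all but a fraction $O(k^{-0.3})$ of the isomorphism types of nonsingular UHITs of deficiency $k$, the prime factorisation is \emph{unique} up to interchanging consecutive decision variables, and \emph{only two primes} can occur in it: $\{\{1\},\{-1\}\}$ and the five-clause prime $\Fd$. The number of isomorphism types is $(\gamma+o(1))^k\,k!$ for an explicit constant $\gamma\approx46.1$. The main tool is an encoding of a UHIT by the corners of its subcubes. It also shows that for fixed $\ve>0$, $c\to\infty$ and $n\ge c^{\ve}$ there are $(4+o(1))^c\,n^{c-1}$ partitions of $\{0,1\}^n$ into $c$ subcubes, which up to a factor $2^{o(c)}$ is the number of decision trees.
\end{abstract}

\section{Introduction}

A clause-set is hitting if every two of its clauses clash. It belongs to $\UH$ if it is moreover unsatisfiable, so that each assignment falsifies exactly one clause. Its deficiency is $\delta(F)=c(F)-n(F)$, where $c(F)$ counts clauses and $n(F)$ counts variables. It is nonsingular, written $F\in\UH'$, if each of its variables occurs at least twice in each sign.

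The project of Kullmann and Zhao \cite{KZ} is to classify the layers $\UN{k}$. Their central notion, with roots in the theory of covering systems \cite{Korec,BFF}, is that of a \emph{factor}, a sub-clause-set equivalent to a single clause. We call $F\in\UH$ \textbf{prime} if $F\ne\{\bot\}$ and its only factors are the singletons and $F$ itself (``clause-irreducible'' in \cite{KZ}). The two smallest primes are
\[
A_1=\{\{1\},\{-1\}\},\quad \Fd=\{\{1,2,3\},\{-1,-2,-3\},\{-1,2\},\{-2,3\},\{-3,1\}\}.
\]
In \cite{KZ} the Finiteness Conjecture, that every layer has finitely many isomorphism types, is reduced to primes. The required bound for primes, in the sharp form conjectured in \cite{FHK}, was recently proved in \cite{MinMax}. So we can define:

\begin{definition}
$\NI(k)$ is the number of isomorphism types (short: \textbf{types}) in $\UN{k}$.
\end{definition}

It remains to understand what the layers contain. The closing question of \cite{KZ} asks for a prime factorisation of UHITs. Every UHIT can be built from $\{\bot\}$ by repeatedly substituting a prime for a clause, and a \emph{prime factorisation} is the tree of these substitutions (Definition \ref{def:fac}). Factorisations using only $A_1$ are decision trees. There is one trivial ambiguity: a decision on $x$, followed in both branches by a decision on $x'$, can be replaced by the decisions in the other order. We call this an \textbf{interchange}, as in \cite{ABB}. Two examples show the obstacles to a general theory.

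\begin{example}
Let $A_n$ consist of all $2^n$ clauses of length $n$ over $n$ variables. Every prime over these variables is the root of a prime factorisation of $A_n$. So $A_3$ factors into seven copies of $A_1$, and also into $\Fd$ and three copies of $A_1$.
\end{example}

\begin{example}\label{ex:primes}
This is an instance of the merging construction of \cite{FHK}. Let $d\ge2$. For $z=0$ classify the points $x\in\{0,1\}^d\sm\{0\}$ by their first $1$ in the order $x_1,\dots,x_d$. For $z=1$ do the same in some order starting with $x_d$. Add the subcube $x=0$. The two orders have no common initial set, other than the empty set and the full set. Hence a subcube which is a union of parts and contains the part $x=0$ is that part or everything. Every other such subcube fixes some $x_i=1$, and the two parts doing so do not form a subcube. We obtain at least $(d-1)!/(2d+2)$ types of primes of deficiency $d$.
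\end{example}

Our main result is that both obstacles disappear for almost all elements of a layer:

\begin{theorem}\label{thm:main}
All but a fraction $O(k^{-0.3})$ of the types $F\in\UN{k}$ have the following properties.
\begin{enumerate}
\item Every prime in every prime factorisation of $F$ is isomorphic to $A_1$ or $\Fd$.
\item Any two prime factorisations of $F$ are connected by a series of interchanges.
\end{enumerate}
\end{theorem}

So for these $F$ the multiplicities of the primes are invariants. The statement becomes false if $\Fd$ is omitted (Lemma \ref{lem:needed}). On the way we determine the size of the layers:

\begin{theorem}\label{thm:count}
$\NI(k)=(\gamma+o(1))^k\,k!$ for $k\to\infty$, where $\gamma\approx46.1$ is given by
\[
\gamma^{-1}=\max_{\alpha,\beta\ge0}\Big(1+2\alpha\beta-\alpha^2-\tfrac12\big(e^{\alpha^2}+e^{\beta^2}\big)\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lab}
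Fix $\ve>0$. For $c\to\infty$, uniformly in $n\ge c^{\ve}$, the number of partitions of $\{0,1\}^n$ into $c$ subcubes is $(4+o(1))^c\,n^{c-1}$.
\end{theorem}

Small primes were enumerated in \cite{PS}, and infinite families were constructed in \cite{FHK}. The closest earlier asymptotic result is by Tarannikov \cite{Tar}: for fixed $m$ and $n\to\infty$, the number of partitions into $2^m$ subcubes of equal dimension is asymptotically that of the decision trees. At the other end, \cite{ABP,GKW,Deng} count all subcube partitions of $\{0,1\}^n$, where typically $c$ is exponential in $n$. In that range Theorem \ref{thm:lab} fails: for fixed $r\ge2$ there are $n^{(r+o(1))c}$ partitions into subcubes of dimension $r$ \cite{GKW}. The layers $\UN{k}$ lie between these ranges, with $c$ and $n$ growing together. By Example \ref{ex:primes}, primes and arbitrary UHITs have the same factorial growth, so Theorem \ref{thm:main} needs a comparison of the exponential factors.

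We describe each subcube by its \emph{corner}, the point nearest to a random base point. Describing parts by a distinguished vertex and directions is an idea also used in \cite[Proposition 1.6]{ABP}. In our encoding only a corner with exactly one corner directly below it needs the name of a variable. Section \ref{sec:corners} shows that where corners usually are of this kind, the partition is locally a decision tree. With the help of Section \ref{sec:nb}, we show in Section \ref{sec:enc} that the other corners save more than it costs to describe all deviations from a tree. Section \ref{sec:count} proves Theorem \ref{thm:count} and excludes large primes, and Section \ref{sec:two} excludes the remaining ones.

\section{Preliminaries}

We follow the notation of \cite{KZ}. Isomorphisms may rename and negate variables, and $\log$ has base $2$. The \textbf{points} for $F\in\UH$ are the elements of $\{0,1\}^{\var(F)}$, and the \textbf{cell} of a clause is the subcube of points falsifying it. By $C_p$ we denote the clause of $F$ falsified by $p$, and by $p^x$ the point $p$ with variable $x$ flipped. An \textbf{fs-pair} is a pair $\{C\cup\{x\},C\cup\{\ol x\}\}$, and a variable is \textbf{full} if it occurs in all clauses.

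If the cell of a clause $K$ is a union of cells of $F$, then the clauses of $F$ containing $K$ form a factor, with \textbf{residue} $F^K=\{C\sm K:K\subseteq C\in F\}\in\UH$. All factors arise in this way. Conversely, \textbf{substituting} $G\in\UH$ for a clause $K$ with $\var(K)\cap\var(G)=\emptyset$ replaces $K$ by the clauses $K\cup D$, $D\in G$.

\begin{definition}\label{def:fac}
A \textbf{coarsening} of $F\in\UH$ is a UHIT whose cells are unions of cells of $F$. A \textbf{section} of $F$ is a coarsening of a residue of $F$. The \textbf{prime factorisation} of $\{\bot\}$ is a single leaf. A prime factorisation of $F\ne\{\bot\}$ is a tree whose root carries a prime coarsening $P$ of $F$, with one subtree for each $K\in P$, which is a prime factorisation of $F^K$. Nodes carrying a copy of $A_1$ are \textbf{decision nodes}, and the other inner nodes are \textbf{proper}.
\end{definition}

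Prime factorisations exist, since a smallest coarsening other than $\{\bot\}$ is prime. A decision tree in which siblings never carry the same variable is determined by its clause-set, since by induction the root variable is the only full variable. We use the following known facts.

\begin{lemma}[\cite{DDK,KB,KZ}]\label{lem:known}
Consider $F\in\UH$.
\begin{enumerate}
\item Every variable of $F$ occurs in both signs, and $\delta(F)\ge1$. The only type in $\UN{1}$ is $\{\bot\}$, and the types in $\UN{2}$ are $A_2$ and $\Fd$.
\item If $C$ is the only clause containing the literal $x$, then the clauses containing $\ol x$ form a factor equivalent to $(C\sm\{x\})\cup\{\ol x\}$.
\item A prime not isomorphic to $A_1$ is nonsingular, has at least three variables, and contains no unit-clause and no fs-pair.
\end{enumerate}
\end{lemma}

\begin{theorem}[{\cite[Theorem 1.1]{MinMax}}]\label{thm:minsize}
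A prime with $n\ge3$ variables has at least $2n-1$ clauses.
\end{theorem}

So $n(P)\le\delta(P)+1$ for primes $P$. By the reduction in \cite[Section 5.3]{KZ} this gives $n(F)\le4k-5$, and hence $c(F)<5k$, for all $F\in\UN{k}$ with $k\ge2$.

The \textbf{rank} of a set partition is the number of elements minus the number of classes. An $N$-set has at most $2^NN^m$ partitions of rank $m$. For $\Lambda\ge1$, a $Z$-set has at most $\Lambda^R(1+1/\Lambda)^Z\le\Lambda^Re^{Z/\Lambda}$ subsets of size at most $R$.

\section{Corners}\label{sec:corners}

Fix $F\in\UH$ with $c$ clauses. For a point $p$ and $x\in\var(C_p)$, the clauses $C_p$ and $C_{p^x}$ clash exactly in $x$. Let
\[
B_p(x)=\var(C_p)\sm\var(C_{p^x}).
\]
We regard $B_p(x)$ as the out-neighbourhood of $x$ in a digraph on $\var(C_p)$, and omit the index $p$ where it is clear. There are no loops. There are no $2$-cycles either: if $x'\in B(x)$ and $x\in B(x')$, then $p^{xx'}$ falsifies both $C_{p^x}$ and $C_{p^{x'}}$, although only the first contains the variable $x$.

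Choose a \textbf{base point} $y$, and identify each point with the set of variables in which it differs from $y$. The size of this set is the \textbf{level} of the point. We write $+x$ and $-x$ for adding and removing an element. The cell of $C$ has a least element $a(C)\subseteq\var(C)$, its \textbf{corner}. With $z(C)=\var(C)\sm a(C)$, the cell consists of the supersets of $a(C)$ disjoint from $z(C)$. If $p$ is the corner of $C$ and $a=a(C)$, then for $x\in\var(C)$
\begin{equation}\label{eq:corner}
a(C_{p^x})=(a\sd\{x\})\sm B_p(x).
\end{equation}
So $p^x$ is a corner iff $x\in W:=\{x':B(x')\cap a=\emptyset\}$. Corners $a-x$ are the \textbf{parents} of $a$, and corners $a+x$ are its \textbf{children}. The parents correspond to the elements of $W\cap a$, which are the sinks of the subgraph induced by $a$. A corner is \textbf{simple} if it has exactly one parent $a-x$, and then $x$ is its \textbf{label}.

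Now let $y$ be uniformly random. For each clause $C$ the corner $p$, as an assignment, is uniform in the cell of $C$. Independently, $a$ is a uniform subset of $\var(C)$. Let $\eta(p)$ be the probability, given $p$, that the corner is not simple.

\begin{lemma}\label{lem:sinks}
Consider a finite loopless digraph in which every vertex has an out-neighbour, and a uniformly random vertex set $a$. Then $\Pr[|W\cap a|\ne1]\ge2^{-104}$.
\end{lemma}
\begin{proof}
If $W\cap a=\{x\}$ and $u\in W\sm a$, then $a+u$ has the sink $u$, and at most the further sink $x$. So $(a,u)\mapsto a+u$ is at most two-to-one on such pairs, whence $\Pr[|W\cap a|=1,\ |W|\ge13]\le\frac16$.

Let $\psi(S)=-\log\Pr[W\cap S=\emptyset]$. The events $x\notin W$ are increasing in $a$ and have probability at least $\frac12$. By the inequality of Harris \cite{Harris}, increasing events are positively correlated. So $\psi$ is subadditive, and it is at most $1$ on singletons. If $\psi\le104$ on the whole vertex set, we are done. Otherwise we greedily find $52$ disjoint sets with $1\le\psi\le2$. On average $W$ meets at least $26$ of them, so $\Pr[|W|\ge13]\ge\frac13$. Hence $\Pr[|W\cap a|\ne1]\ge\frac16$. \qed
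\end{proof}

\begin{definition}
For each point $p$ fix a maximal, possibly empty, sequence $x_1,\dots,x_J$ with $B_p(x_i)=\{x_1,\dots,x_{i-1}\}$, the \textbf{chain} at $p$. The other variables of $C_p$ are \textbf{stray}. A corner is \textbf{regular} if $a$ meets the chain and $W$ contains no stray variable.
\end{definition}

Let $x_j$ be the first chain variable in a regular corner. Then $W=\{x_1,\dots,x_j\}$. So the corner is simple with label $x_j$, and its children come in a natural order, $a+x_1,\dots,a+x_{j-1}$. Deviations from this picture are controlled by $\eta$:

\begin{lemma}\label{lem:reg}
Given $p$, the following holds with absolute implied constants.
\begin{enumerate}
\item The corner is irregular with probability $O(\eta(p))$.
\item For $b\ge1$, the probability that some stray $x$ has $|B(x)|\le b$ and $|B(x)\cap a|\le1$ is $O(b^2\eta(p))$.
\item If $x$ is stray, then $2^{-|B(x)|}=O(\eta(p))$.
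\end{enumerate}
\end{lemma}
\begin{proof}
First we show $2^{-J}=O(\eta(p))$. If every stray variable has a stray out-neighbour, condition on $a$ avoiding the chain, and apply Lemma \ref{lem:sinks} to the stray variables. Otherwise $B(x)$ is contained in the chain for some stray $x$, and by maximality it misses some $x_j$. With probability $2^{-J-1}$, the set $a$ contains $x$ and meets the chain exactly in $x_j$, and then it has two sinks.

Let $M$ be the event that $a$ has a stray sink. If $a$ meets the chain, then it also has a sink in the chain. So $\Pr[M]\le\eta(p)+2^{-J}=O(\eta(p))$, and Part 3 follows. If $a\notin M$ and $x\in W$ is stray, then $x$ is the only stray sink of $a+x$. This injects such sets $a$ into $M$, proving Part 1.

For Part 2, having a stray sink with $|B(x)|\le b$ is a sub-event of $M$, given by a DNF of width at most $b+1$. Adding all Hamming neighbours to such an event multiplies its probability by at most $b+2$, since each of its elements has at most $b+1$ neighbours outside. The result is again such a DNF. Doing this twice covers the event in question. \qed
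\end{proof}

\section{Neighbouring cells}\label{sec:nb}

In this and the next section $c$ is large, and
\[
L=\log c,\qquad \ell=\lceil20\log L\rceil,\qquad r=\lceil L^{1/4}\rceil,\qquad w=\lceil5L\rceil.
\]
Let $\mu(p)$ be the reciprocal of the size of the cell of $p$, so that $\mu$ has total mass $c$. For $x\in\var(C_p)$ we write $b=|B_p(x)|$ and $b'=|B_{p^x}(x)|$; note $|C_{p^x}|-|C_p|=b'-b$. The graph $\Gamma$ joins $p$ and $p^x$ if $x\in\var(C_p)$ and $b+b'\le w$. It is sparse, however many variables there are:

\begin{lemma}\label{lem:walk}
Let $t\ge1$ be an integer and $\Delta>2t+2t(w+2)c^{1/t}$. Every set of directed edges of $\Gamma$ splits into two parts, such that each point is the tail of fewer than $2t$ edges of the first part, and the head of fewer than $\Delta$ edges of the second.
\end{lemma}
\begin{proof}
Repeatedly move the edges of a tail with fewer than $2t$ remaining edges to the first part, or those of a head with fewer than $\Delta$ remaining edges to the second. Assume that this gets stuck. Starting at a head, walk $2t$ steps along remaining edges, alternately backwards and forwards, never flipping a variable twice. Choose each backward step uniformly among the at least $\Delta-2t$ possibilities.

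Suppose the walk ends in the cell of $C$. Then the current clause $C'$ always fulfils $|C'\sm C|\le2t(w+2)$. Each step makes a literal of $C'$ true for good, so it must flip a variable of $C'\sm C$. Hence the probability of ending in the cell of $C$ is at most $(2t(w+2)/(\Delta-2t))^t<1/c$. This cannot hold for all $C\in F$. \qed
\end{proof}

A \textbf{contact} is a pair $(C,x)$ with $C\in F$, $x\in\var(C)$ and $|B_p(x)\cap a(C)|\le1$, where $p$ is the corner of $C$. It is \textbf{remote} if $b+b'>w$ or $\min(b,b')>\ell$. Let $Y$ be the number of contacts.

\begin{corollary}\label{cor:nb}
\begin{enumerate}
\item $\EE Y=O(cL^3)$, and the expected number of remote contacts is $O(c/L^2)$.
\item Let $\nu(p)$ count the $\Gamma$-neighbours $q$ of $p$ with $|C_q|\ge|C_p|+r$. For every set $\Omega$ of points, $\sum_{p\in\Omega}\mu(p)\nu(p)=O(\mu(\Omega)L/r+c/L^2)$.
\end{enumerate}
\end{corollary}
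\begin{proof}
Part 1: We have $\EE Y=\sum_{p,x}\mu(p)(1+b)2^{-b}$. An ordered pair of clauses contributes $(1+b)2^{-b-b'}$ if they clash exactly once, and nothing otherwise. So the pairs with $b+b'>w$ contribute $o(1)$ in total. For the others we use
\[
\mu(p)2^{-b}=\min(\mu(p),\mu(p^x))\,2^{-\min(b,b')}.
\]
By Lemma \ref{lem:walk} with $t=\lceil L\rceil$ and $\Delta=O(L^2)$, the sum of $\min(\mu(p),\mu(q))$ over the edges of $\Gamma$ is $O(cL^2)$. Both assertions follow.

Part 2: Apply Lemma \ref{lem:walk} with $t=\lceil3L/r\rceil$ and $\Delta=2^{r/2}$ to the edges $(p,q)$ being counted. They fulfil $\mu(p)\le2^{-r}\mu(q)$, so the sum is at most $2t\mu(\Omega)+2^{-r/2}c$. \qed
\end{proof}

\section{Encoding hitting clause-sets}\label{sec:enc}

\subsection{Reconstruction level by level}

Suppose we know the cells of all points of level at most $h$, and let $v$ have level $h+1$. We call $v$ \textbf{forced} if two of the points $v-x$ lie in one cell; then $v$ lies in that cell too. This happens iff $v$ is at least two levels above the corner of its cell. The corners among the points $v-x$ are the \textbf{predecessors} of $v$. So an unforced point is a corner, or lies in the cell of a predecessor. It is called \textbf{open} if it has exactly one predecessor, and \textbf{contested} if it has more.

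If a contested point $v$ is not a corner, then $D=C_v$ is its \textbf{winner}. Each clause $C$ of another predecessor is a \textbf{loser}, and $(v,C)$ is a \textbf{conflict}. Writing $v=a(C)+x'=a(D)+x$, we get from \eqref{eq:corner}, at the corner of $C$,
\begin{equation}\label{eq:conflict}
B(x')\cap a(C)=\{x\},\qquad x'\in z(C)\sm z(D),\qquad x\notin z(C)\cup z(D).
\end{equation}
We identify the conflict with the contact $(C,x')$. In particular there are at most $c+Y$ contested points.

\begin{lemma}\label{lem:first}
Every variable $x$ lies in some corner, and every corner of lowest level containing $x$ is simple with label $x$.
\end{lemma}
\begin{proof}
The first assertion holds since $x$ occurs in both signs. Let $a$ be a lowest corner containing $x$. If $u\in B(x)\cap a$, then $x\notin B(u)$, and \eqref{eq:corner} yields a lower corner containing $x$. So $a-x$ is a parent, and any other parent would contain $x$. \qed
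\end{proof}

A first application:

\begin{lemma}\label{lem:aut}
A UHIT with $c$ clauses has at most $c^{o(c)}$ automorphisms.
\end{lemma}
\begin{proof}
Choose $y$ with $Y=O(cL^3)$. Its orbit has size at most $2^{n(F)}\le2^c$, and its stabiliser permutes the variables and the corners. Let $V_h$ be the union of the corners of level at most $h$. For a corner $a$ of level $h$, let $N_a$ be the set of $x\notin V_h$ such that $a+x$ is a corner. By Lemma \ref{lem:first} these sets cover $V_{h+1}\sm V_h$, and $\sum_a|N_a|\le c$. They are invariant under the automorphisms fixing $y$ and all of $V_h$. So the stabiliser of $y$ has order at most $\prod_a|N_a|!$.

For distinct $x,x'\in N_a$ the point $v=a+x+x'$ is contested. Indeed, if it were forced, the corner of its cell would avoid $x$, and this cell would also contain the corner $a+x'$. As $a=v\cap V_h$, these points are all different, so $\sum_a|N_a|^2=O(cL^3)$. Now $j!\le L^{3j}e^{j^2/L^3}$ bounds the product by $L^{O(c)}$. \qed
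\end{proof}

\subsection{The encoding}

\begin{theorem}\label{thm:enc}
Let $\ve>0$, and let $c$ be sufficiently large. For $1\le s\le c$ there are sets $\mathcal S^*(c,s)\subseteq\mathcal S(c,s)$ of ``schemes'', with
\[
|\mathcal S(c,s)|\le(4+\ve)^c\,c^{\ve s},\qquad|\mathcal S^*(c,s)|\le(2+\ve)^c\,c^{\ve s},
\]
and with the following property. To every $F\in\UH$ with $c$ clauses, and to at least a fraction $1/(8L^2)$ of its base points $y$, one can assign a number $s$, a scheme in $\mathcal S(c,s)$, and a word of length $c-s$ whose set of letters is $\var(F)$, such that:
\begin{enumerate}
\item Scheme, word and $y$ determine $F$. The scheme and the partition of the positions of the word by equal letters determine the type of $F$.
\item If $F$ has no fs-pair, then the scheme is in $\mathcal S^*(c,s)$.
\item If $f$ clauses of $F$ lie in more than one fs-pair, then $s\ge f/8-\ve c$.
\end{enumerate}
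\end{theorem}
\begin{proof}
\emph{Step 1: free corners.} Go through the non-simple corners in some order. If the current one has at least $\ell$ regular parents which are not yet tied, call it a \textbf{hub}, and call these parents \textbf{tied}. A corner is \textbf{free} if it is simple and not tied. Let $s$ be the number of non-free corners; $s\ge1$ due to the corner $\emptyset$. There are at most $s/\ell$ hubs, and at most $\ell s$ regular corners have a non-simple child. Put
\[
\sigma=\EE s+c/L^2,\qquad\text{so that}\quad\textstyle\sum_p\mu(p)\eta(p)\le\sigma.
\]

Let $H-u_1$ and $H-u_2$ be different regular parents of a hub $H$, with labels $v_1$ and $v_2$. At $H-u_i$ we have $u_i\in B(v_i)$. So $H-v_i$ is not a corner, but lies in the cell with corner $G_i=H-u_i-v_i$. This shows $v_i\notin\{u_1,u_2\}$, and also $v_1\ne v_2$, since otherwise $G_1=G_2$. Thus $H=G_1\cup G_2$ is the union of two corners two levels below. Moreover $v_1\in G_2$, so the label of a tied corner already occurs in a lower corner. By Lemma \ref{lem:first}, every variable is the label of a free corner on the first level on which it occurs.

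\emph{Step 2: flags.} A corner is \textbf{good} if it is regular and has at most $\ell$ children, all of them regular and free. By Lemma \ref{lem:reg} we expect $O(\sigma)$ irregular corners. We expect at most $c2^{-\ell}$ regular corners with more than $\ell$ children. Since a simple corner has only one parent, Step 1 shows that we expect $O(\ell\sigma)$ corners which are not good.

For every corner let $j$ be the index of the first chain variable in it, where the chain is continued by independent coin tosses. Give the corner the value $j-1$ if $j-1\le\ell$, and otherwise $0$. The expected sum of the values is $c-O(c\ell2^{-\ell})$. The value of a good corner is its number of children, and these are simple. The other corners have value at most $\ell$. So we expect $O(\ell^2\sigma)$ corners without a good parent.

A corner is \textbf{unflagged} if it is good, has a good parent, and has no stray $x$ with $|B(x)|\le r+\ell$ and $|B(x)\cap a|\le1$. All other corners, and their clauses, are \textbf{flagged}. By Lemma \ref{lem:reg}, Part 2, the number $\varphi$ of flagged corners fulfils $\EE\varphi=O(r^2\sigma)$.

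\emph{Step 3: the word.} List the corners by level, and lexicographically within a level. For each corner write down the labels of its free children, in chain order if the corner is good. This is the word. The variables are numbered by their first occurrence in it. This is not circular: by Step 1, the variables in the corners of level $h$ have occurred before these corners need to be ordered. The \textbf{shape} is the list of the numbers of free children.

We record the shape, the flags, and $|C|$ modulo $2w+1$ for each flagged $C$. If $a(D)$ is unflagged and is the $i$-th child of $a(E)$, then regularity of both corners gives
\begin{equation}\label{eq:length}
|D|=|E|-(i-1)+(\text{number of children of }a(D)).
\end{equation}
So all clause-lengths can be computed modulo $2w+1$.

\emph{Step 4: guessing winners.} We use the standard device of linear hashing. Take a map $\chi$ from the variable numbers to $\lceil L^{10}\rceil$ colours, from a family of $O(c^2)$ maps in which any two numbers collide with probability at most $L^{-10}$ \cite{CW}. The \textbf{sketch} of a set of variables is the set of colours it takes an odd number of times. Sketches are additive with respect to $\sd$.

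A conflict with loser $C$ and winner $D$ is \textbf{close} if it is not remote and the lengths of $C$ and $D$ differ by less than $r$. Then $b,b'\le r+\ell$, and so $|z(C)\sd z(D)|=O(r)$. Choose a spanning forest of the graph formed by the close conflicts between flagged clauses. Record its edges, each with the sketch of $z(C)\sd z(D)$. This determines the sketch of $z(C)\sd z(D)$ for all $C,D$ in the same tree.

Consider predecessors $a(C)=v-x'$ and $a(D)=v-x$ of a contested point $v$. Let $g\in[-w,w]$ be congruent to $|C|-|D|$ modulo $2w+1$. We say that $D$ \textbf{beats} $C$ in each of the following cases:
\begin{itemize}
\item $g\ge r$;
\item $|g|<r$, and $C$ is flagged while $D$ is not;
\item $|g|<r$, both lie in the same tree, and the sketch of $z(C)\sd z(D)$ contains $\chi(x')$ but not $\chi(x)$.
\end{itemize}
No two clauses beat each other. The winner at $v$ is guessed as follows.
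\begin{enumerate}
\item[(R1)] If $v$ is the union of an unflagged corner and another child of its parent, guess the later of the two. This is correct, since $x_{i'}\in B(x_i)$ for $i'<i$ in the chain of the parent.
\item[(R2)] Otherwise guess the predecessor which beats all others, if there is one.
\end{enumerate}
If this does not yield the winner, then $v$ is an \textbf{exception}, and we record its winner.

At an exception, (R1) does not apply, and the winner $D$ fails to beat some loser $C$. We use the notation of \eqref{eq:conflict}. If $C$ were unflagged with $x'$ in its chain, then $x$ would be the label of $a(C)$, and (R1) would apply. So $C$ is flagged or $x'$ is stray. A non-remote conflict with $|C|-|D|\ge r$ causes no failure. Three cases remain.
\begin{enumerate}
\item[(a)] The conflict is remote. We expect $O(\sigma)$ of these, by Corollary \ref{cor:nb}.
\item[(b)] The conflict is close. Then $C$ is flagged also for stray $x'$, by the definition of the flags. So $D$ is flagged too, and both lie in the same tree. By \eqref{eq:conflict}, $x$ or $x'$ has the same colour as another element of $(z(C)\sd z(D))+x$. For a suitable $\chi$ this happens $O(rY/L^{10})$ times, which has expectation $O(\sigma)$.
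\item[(c)] The conflict is not remote, and $|D|-|C|\ge r$. Then $b\le\ell$. There are at most $(\ell+1)\varphi$ such conflicts with $x'$ in the chain. For the others, let $\Omega_b$ be the set of points having a stray variable of out-degree $b$. Then $\mu(\Omega_b)=O(2^b\sigma)$ by Lemma \ref{lem:reg}, Part 3. By Corollary \ref{cor:nb}, their expected number is at most
\[
\sum_{b\le\ell}(1+b)2^{-b}\sum_{p\in\Omega_b}\mu(p)\nu(p)=O(\ell^2\sigma L/r).
\]
\end{enumerate}

\emph{Step 5: decoding.} The scheme consists of $\chi$, of everything recorded so far, and of the following data: the hubs, each given by two corners as in Step 1; the contested points which are corners; and the tied corners, each given as an open point directly below a hub.

Suppose the levels up to $h$ are reconstructed. Then we know the hubs of level $h+2$, and we know which points of level $h+1$ are forced, open or contested. Forced points are settled, and unforced points without predecessor are corners. Contested points are settled by the scheme and by Step 4. Among the open points, the free corners are read from shape and word, and the tied corners from the scheme. Every other open point lies in the cell of its predecessor. Only the numbers of the variables are used here, and so Part 1 holds.

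Flags, forest edges, exceptions, contested corners and tied corners are specified by boundedly many subsets of a list of items, numbered as the decoder meets them. The items are the corners, the pairs of a contested point and a predecessor, and the pairs of a hub and an open point directly below it. By \eqref{eq:corner} and \eqref{eq:conflict}, there are at most $2Y$ pairs of the first kind and at most $Y$ of the second.

\emph{Step 6: counting schemes.} Let
\[
R=s+r\varphi+(\text{number of exceptions})+Y/L^5.
\]
We have shown $\EE R=O(\ell^2L^{3/4}\sigma)$. So $Q=2(s+c/L^2)-\sigma-R/L^{0.8}$ fulfils $\EE Q\ge\sigma/2\ge c/(2L^2)$, while $Q\le4c$. Hence $Q\ge0$ for at least a fraction $1/(8L^2)$ of all $y$, and we use these base points.

For them $s\ge\sigma/2-c/L^2$. A clause in two fs-pairs has two variables with $B(x)=\emptyset$, so its corner is non-simple with probability at least $\frac14$. Thus $\sigma\ge f/4$, which proves Part 3.

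Furthermore $R\le R_0:=2L^{0.8}(s+c/L^2)$, and so there are at most $cL^6$ items. Taking $\Lambda=L^8$, we have $2^{O(\ell R_0)}$ choices for the subsets of items. The same bound holds for the lengths and the sketches. For the hubs and $\chi$ there are $c^{2s/\ell+O(1)}$ choices. Altogether this is at most $2^{o(c)}c^{\ve s}$. Finally, the shape is given by the set of corners having a free child and by a composition of $c-s$, with at most $2^c$ choices each.

Now assume that $F$ has no fs-pair. Then every unflagged first child has a child, since otherwise by \eqref{eq:length} it would form an fs-pair with its parent. Let $I$ be the set of unflagged corners with children. Taking the first child injects $I$ into the union of $I$ and the flagged corners. So all but $\varphi$ elements of $I$ are first children. Hence the rule ``a corner has a free child iff it is the first free child of its parent'' fails for at most $2\varphi$ corners. Recording these replaces one factor $2^c$ by $2^{O(\ell R_0)}$, which proves Part 2. \qed
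\end{proof}

\subsection{First counting results}

\begin{proof}[of Theorem \ref{thm:lab}]
Apply Theorem \ref{thm:enc} with an arbitrarily small $\ve'\le\ve$. Counting pairs $(F,y)$ gives the upper bound $8L^2\sum_{s\ge1}(4+\ve')^cc^{\ve's}n^{c-s}\le(4+2\ve')^cn^{c-1}$.

For the lower bound, attach arbitrary ordered binary trees with about $\log c$ leaves each to a fixed balanced tree. This gives $(4-o(1))^c$ trees with $c$ leaves and depth $O(\log c)$. Label the inner nodes one by one, avoiding the variables of the ancestors and of the sibling. There are $n-O(\log c)$ choices each time, and different labelled trees yield different partitions. \qed
\end{proof}

\begin{corollary}\label{cor:types}
\begin{enumerate}
\item There are at most $2^{O(c)}c^d$ types of UHITs with $c$ clauses and deficiency $d$. For fixed $\ve>0$ and large $c$, at most $c^{d-\Omega(c)}$ of them have $\ve c$ or more clauses lying in several fs-pairs.
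\item There are $O(25^d(d-1)!)$ types of primes of deficiency $d$.
\end{enumerate}
\end{corollary}
\begin{proof}
The partition of the positions of the word has rank $d-s$. So Part 1 follows from Theorem \ref{thm:enc}.

For Part 2 let $d$ be large. The primes have no fs-pair, and they have $n\le d+1$ variables and $c=n+d$ clauses. The number of partitions of $c-s$ positions into $n$ classes is at most $(c-s)!\,(e^\xi-1)^n/(n!\,\xi^{c-s})$ for every $\xi>0$. We have $(c-s)!\le c!\,(e/c)^s$ and $c!/n!\le2^cd!$. Summing over $s$, we get at most $d!\,(4+2\ve)^c(e^\xi-1)^n\xi^{-c}$ types. For $\xi=1.6$ this increases with $n$, and $16(e^\xi-1)/\xi^2<24.8$. \qed
\end{proof}

\section{The number of isomorphism types}\label{sec:count}

\subsection{Discarding exceptional types}

An fs-pair in $F$ is \textbf{isolated} if it meets no other fs-pair in $F$.

\begin{lemma}\label{lem:tame}
For fixed $\ve>0$, all but $k^{k-\Omega(k)}$ types $F\in\UN{k}$ fulfil:
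\begin{enumerate}
\item At most $\ve k$ clauses lie in several fs-pairs.
\item At most $\ve k$ isolated fs-pairs are mapped to another pair by some automorphism.
\item Every prime factorisation has at most $\ve k$ proper nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
Recall $k\le c(F)<5k$. Part 1 is contained in Corollary \ref{cor:types}.

If Part 2 fails, then by averaging some automorphism $\pi$ moves $j\ge\ve k/2$ isolated pairs. Obtain $G$ by replacing each isolated pair by its resolvent, which we mark. Partition the set consisting of the marked clauses and of $\var(G)$, putting elements together if they stand for the same variable of $F$. Here a marked clause stands for the variable on which it was resolved. This partition has rank $k-\delta(G)$, and together with $G$ it determines the type of $F$. By nonsingularity no marked clause is a class on its own. Furthermore $\pi$ induces an automorphism of $G$ which preserves the partition.

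Given this automorphism and the union of the invariant classes, it suffices to know one class from each nontrivial orbit of classes, and to know the invariant classes on one element from each cycle. This lowers the rank by at least half the number of moved elements in invariant classes, plus a quarter of the number of elements in the other non-singleton classes. So the rank drops by at least $j/4$. By Corollary \ref{cor:types} and Lemma \ref{lem:aut}, for each value of $\delta(G)$ there are at most $k^{\delta(G)+o(k)}\cdot k^{k-\delta(G)-j/4}$ possibilities.

For Part 3, describe a factorisation by its tree, by the types of its primes, with deficiencies $d_i$, and by the identifications between the variables of different nodes. The latter form a partition of some rank $m$, with signs, and $k-1=m+\sum_i(d_i-1)$. For given $d_i$ there are at most $2^{O(k)}k^m\prod_i(d_i-1)!$ descriptions, and there are $2^{O(k)}$ choices for the $d_i$. If more than $\ve k$ nodes are proper, then at least $\ve k/2$ of them have $1\le d_i-1\le2/\ve$. This leaves $2^{O(k)}k^{k-\ve k/2}$ descriptions. \qed
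\end{proof}

Hence there is a function $\ve(k)\to0$ such that all but $o(k!)$ types have these three properties for $\ve=\ve(k)$. We call them \textbf{tame}.

\subsection{The growth constant}

A decision node has \textbf{kind} $i\in\{0,1,2\}$ if $i$ of its children are inner nodes. Nodes of kind $0$ are \textbf{cherries}, and they yield disjoint fs-pairs. Consider the class of nodes carrying a given variable which occurs in no proper node. If $F$ is nonsingular, then this class is not a single node of kind $0$ or $1$. We give the class \textbf{weight} $1$ if it consists of cherries, and weight $\frac12$ otherwise. The exponential generating function of the weighted classes, with $u_i$ marking kind $i$, is
\[
\Phi=\tfrac12(e^{u_0+u_1+u_2}-1-u_0-u_1)+\tfrac12(e^{u_0}-1-u_0).
\]
For $t,\theta>0$ we evaluate it at $(u_0,u_1,u_2)=(t\theta,2t,t/\theta)$, and put $\lambda=u_0+u_1+u_2$ and $\rho=t-\Phi$.

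With $\alpha^2=u_0$ and $\beta^2=\lambda$ we have $\beta/\alpha=1+1/\theta$, and $\rho$ becomes the function in Theorem \ref{thm:count}. Its maximum is positive, and is attained at the unique positive solution of
\[
2\alpha=\beta e^{\beta^2},\qquad2\beta=\alpha(2+e^{\alpha^2}).
\]
This solution is $\alpha^2\approx0.10413$, $\beta^2\approx0.25175$, with $\rho\approx0.02168$. We need only that $\gamma>44$, and that at the maximum
\begin{equation}\label{eq:opt}
(1+1/\theta)^2e^\lambda=4e^{-\lambda}<4,\qquad u_0\partial_0\Phi=u_2\partial_2\Phi,\qquad\textstyle\sum_iu_i\partial_i\Phi=t.
\end{equation}
The last two equations say that $\rho$ is stationary in $\theta$ and in $t$.

Consider a factorisation with $m$ proper nodes, whose primes $P_i$ have together $h$ clauses and $q$ different variables. Its \textbf{excess} is $d=h-m-q\ge\sum_i(\delta(P_i)-1)$.

\begin{lemma}\label{lem:upper}
\begin{enumerate}
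\item At most $2^{o(k)}\,k!\,44^d\gamma^{k-d}$ tame types in $\UN{k}$ have a prime factorisation of excess $d$, uniformly in $d$.
\item For some constant $\kappa>0$, at most $k!\,(\gamma-\Omega(1))^k$ tame types have a prime factorisation with fewer than $\kappa k$ cherries.
\end{enumerate}
\end{lemma}
\begin{proof}
We turn a factorisation into a \textbf{drawing} as follows. Identify each $P_i$ with a fixed representative of its type, whose clauses and variables are ordered. Choose a positive literal for every variable. For the $q$ variables of the proper nodes, take it from one of their occurrences in a representative. Order the children of each decision node by sign, and forget the names of the variables.

A drawing thus consists of an ordered tree, the representatives, the signed identifications between their variables, and an assignment of each decision node to one of the $q$ variables or to one of $n'$ unnamed classes. It determines the type of $F$. Its weight is the product of the weights of the $n'$ classes.

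\emph{The drawings of a factorisation of a tame $F$ have total weight at least $2^{-o(k)}$.} If $n''$ classes have weight $\frac12$, we can negate their variables in $2^{n''}$ ways. If two ways give the same drawing, we obtain an automorphism of $F$ which preserves the tree and the order of the children of proper nodes. The first way and the induced permutation of the inner nodes determine the second way. All permutations induced by such automorphisms form a $2$-group, since one of odd order fixes the children of each node it fixes. This group acts faithfully on the inner nodes without inner children, and by tameness it moves only $o(k)$ of them. A $2$-group on $j$ points has order at most $2^j$, and the claim follows. So it suffices to bound the total weight of the drawings with $m=o(k)$.

\emph{The proper nodes.} Let $d_0=\sum_i(\delta(P_i)-1)$ and $q_0=\sum_in(P_i)$, so that $q_0\le d_0+2m$ by Theorem \ref{thm:minsize}. By Corollary \ref{cor:types} there are $2^{o(k)}25^{d_0}d_0!$ choices for the sequence of representatives. There are $j=q_0-q=d-d_0$ identifications, with at most $(2q_0^2)^j/j!$ choices. Now
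\[
d_0!\,q_0^j\le d!\,\tbinom{d+2m}{2m},\qquad25^{d_0}(2q_0)^j/j!\le25^de^{2q_0/25},\qquad25e^{2/25}<28.
\]
So altogether there are at most $2^{o(k)}28^dd!$ choices. Also $q\le d+2m$ and $h\le2d+3m$.

\emph{The decision nodes.} Let there be $N_i$ of kind $i$, and $N$ in total. Then $k':=N-n'=k-1-d$. List the inner nodes in preorder; there are $2^{o(k)}$ choices for the positions of the proper nodes. Exactly $h'=N_0-N_2+m-1$ of their $h$ children are inner nodes, and $\binom h{h'}\le(1+1/\theta)^h\theta^{h'}$. It remains to choose the sequence of kinds, the side of the leaf for each node of kind $1$, and the assignment. These choices have total weight
\[
N!\,2^{N_1}\,[u_0^{N_0}u_1^{N_1}u_2^{N_2}]\;e^{q(u_0+u_1+u_2)}\frac{\Phi^{n'}}{n'!}\ \le\ \theta^{N_2-N_0}e^{q\lambda}\,\frac{N!\,\Phi^{n'}}{n'!\,t^N}.
\]
If $\rho>0$, then
\begin{equation}\label{eq:binom}
\frac{N!\,\Phi^{n'}}{n'!\,t^N}=\frac{k'!}{\rho^{k'}}\binom N{n'}\Big(\frac\Phi t\Big)^{n'}\Big(1-\frac\Phi t\Big)^{k'}\le\frac{k'!}{\rho^{k'}}.
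\end{equation}
We use $d!\,k'!\le2^{o(k)}k!\,4^{-\min(d,k')}$ and sum over the polynomially many values of the parameters. For all fixed $t,\theta$ with $\rho>0$, the total weight is at most
\[
2^{o(k)}\,k!\;4^{-\min(d,k')}\big(28(1+1/\theta)^2e^\lambda\big)^d\rho^{-k'}.
\]
For $d\le k'$ take the maximiser of $\rho$. By \eqref{eq:opt} we obtain $2^{o(k)}k!\,28^d\gamma^{k'}$. For $d>k'$ take $t=\frac1{100}$ and $\theta=5$. Then $28(1+1/\theta)^2e^\lambda<44$ and $\rho>\frac1{144}$, and we obtain $2^{o(k)}k!\,44^d36^{k'}$. This proves Part 1.

For Part 2 only the case $d\le k'$ matters. Here we bound the coefficient using $u_0=t\theta/2$ instead. This costs a factor $2^{N_0}\le2^{\kappa k}$, and it replaces $\rho=1/\gamma$ by a larger constant. Choose $\kappa$ small enough. \qed
\end{proof}

\begin{lemma}\label{lem:lower}
$\NI(k)\ge2^{-o(k)}\gamma^kk!$.
\end{lemma}
\begin{proof}
Take the maximiser of $\rho$, and let $n'=\lfloor(k-k^{0.9})\Phi/\rho\rfloor$. The monomials of $\Phi$, divided by $\Phi$, define a distribution on the triples which count the kinds within a class. All its moments are finite. By \eqref{eq:opt} the mean class size is $t/\Phi$, and kinds $0$ and $2$ have equal means. Apply Chebyshev's inequality to $n'$ independent classes. We obtain a triple $(N_0,N_1,N_2)$ with sum $N=n't/\Phi+O(\sqrt k)$ and $N_0-N_2=O(\sqrt k)$, such that with probability $k^{-O(1)}$ this triple is attained and the squares of the class sizes add up to $O(k)$.

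Consider all sequences of $N$ nodes, with kinds, sides and a partition into $n'$ classes, which have these properties. We have $N-n'=k-k^{0.9}+O(\sqrt k)$, and the binomial probability in \eqref{eq:binom} is now $k^{-O(1)}$. So the sequences have total weight at least $2^{-o(k)}\gamma^kk!$.

Cut each sequence into $\lceil\sqrt k\rceil$ segments of nearly equal length. After a random permutation of the positions, the following holds with probability at least $\frac12$:
\begin{itemize}
\item Only $O(\sqrt k)$ pairs of nodes share their class and their segment (by Markov's inequality).
\item In every initial part of every segment, the numbers of nodes of kinds $0$ and $2$ differ by at most $k^{0.3}$ (by Hoeffding's inequality for sampling without replacement \cite{Hoe}).
\end{itemize}
We keep these sequences, which carry at least half of the weight.

Each segment becomes the preorder list of the inner nodes of a tree, if we prepend $\lceil k^{0.3}\rceil+1$ nodes of kind $2$ and append $O(k^{0.3})$ cherries. Join these trees by further nodes. Give a variable of its own to every added node and to every node in one of the $O(\sqrt k)$ pairs. The other nodes get the variable of their class. We obtain a decision tree in which siblings carry different variables. Its clause-set has deficiency $k-k^{0.9}+O(\sqrt k)$, and $O(k^{0.8})$ of its literals occur only once.

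Substituting $\Fd$ on new variables for a clause raises the deficiency by $1$. Do this for all clauses containing a literal which occurs only once, and then for further clauses, until an element of $\UN{k}$ is reached.

These modifications can be undone in $k^{O(k^{0.9})}=2^{o(k)}$ ways. The type of the clause-set of the decision tree determines the ordered tree up to negating variables, and negating a variable which occurs only at cherries has no effect. So the sequences leading to one type have total weight at most $2^{o(k)}$. \qed
\end{proof}

Lemmas \ref{lem:tame}, \ref{lem:upper} and \ref{lem:lower} prove Theorem \ref{thm:count}.

\section{Only two primes}\label{sec:two}

We finish by a switching argument between different layers. First we move upwards:

\begin{lemma}\label{lem:up}
All but a fraction $o(1)$ of the types in $\UN{k}$ have $\Omega(k)$ orbits of clauses under their automorphism group. Furthermore $\NI(k+1)=\Omega(k\cdot\NI(k))$.
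\end{lemma}
\begin{proof}
By Section \ref{sec:count}, almost all types are tame and have a factorisation with at least $\kappa k$ cherries. All but $o(k)$ of these cherries are fs-pairs invariant under all automorphisms, which proves the first assertion.

Choose two clauses in different orbits and one new variable $x$, and substitute $\{\{x\},\{\ol x\}\}$ for both clauses. The result is in $\UN{k+1}$. Its type, together with one of $O(k)$ choices for $x$, determines the original type and the pair of orbits. There are $\Omega(k^2)$ such pairs. \qed
\end{proof}

For moving downwards we need to count factors. We adapt the familiar induction which bounds the number of subcubes inside a set of points.

\begin{lemma}\label{lem:factors}
A UHIT with $c$ clauses has at most $c^{\omega}$ factors, where $\omega=\log3<1.6$.
\end{lemma}
\begin{proof}
We show by induction that at most $c^\omega$ subcubes are unions of members of a family of $c$ disjoint subcubes. For $c\ge2$ choose a variable $x$ which w.l.o.g.\ is fixed to $0$ by $i$ members and to $1$ by $j$ members, where $1\le i\le j$. A subcube not fixing $x$ is determined by its half $x=0$. So the number in question is at most $i^\omega+j^\omega+(c-j)^\omega$. By convexity $c^\omega-(c-j)^\omega\ge(i+j)^\omega-i^\omega$, and $(i+j)^\omega-j^\omega\ge(2i)^\omega-i^\omega=2i^\omega$. The claim follows. \qed
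\end{proof}

\begin{lemma}\label{lem:down}
For $3\le d\le k/2$, at most $2^{O(d)}\,d!\;k^{1.7}\,\NI(k-d+1)$ types in $\UN{k}$ have a nonsingular section of deficiency $d$.
\end{lemma}
\begin{proof}
Let the section $P$ be a coarsening of $F^K$. We have $c(P)<5d$, and by Corollary \ref{cor:types} there are $2^{O(d)}d!$ choices for its type. The residues of $F^K$ at the clauses of $P$, as far as they differ from $\{\bot\}$, are called \emph{pieces}. Let $S$ be the set of variables of $P$ which also occur in a piece, or in a clause of $F$ not containing $K$. If $S\ne\emptyset$, we add one more piece: a decision tree whose inner nodes form a path and carry the variables of $S$, in the order given by a fixed representative of $P$. Let $H_1,\dots,H_m$ be all pieces, where $m\le5d$.

Assume $m\ge1$. Let $T_1=H_1$, and for $i\ge2$ let $T_i$ be the decision on a new variable $z_i$ between $T_{i-1}$ and $H_i$. Obtain $F'$ from $F$ by replacing the residue at $K$ by $T_m$. Then
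\[
c(F')=c(F)-c(P)+|S|+m,\qquad n(F')=n(F)-n(P)+|S|+m-1,
\]
and so $\delta(F')=k-d+1$. We check that $F'$ is nonsingular. Each piece has at least two clauses, which takes care of the $z_i$ and of the literals of $K$. Each variable of $S$ occurs in both signs in the added piece, and in both signs elsewhere. All other remaining literals keep their number of occurrences.

To recover $F$ from $F'$, choose the factor given by $K$, for which there are at most $(5k)^{1.6}$ possibilities. Then choose $z_m,\dots,z_2$ with their signs. The variable $z_i$ occurs exactly in the clauses of the factor with residue $T_i$, which is known at that moment. Let $g_i$ other variables have this property. They are full in $H_1$, and they are different for different $i$, so $\sum_ig_i\le\log(5k)$. Since $1+g=O(2^{g/10})$, there are $\prod_i2(1+g_i)\le2^{O(d)}k^{0.1}$ choices. Now the pieces are known. If they are listed in the order of the clauses of $P$, then $2^{O(d)}$ choices remain for their positions, for $S$, and for the signs on $S$.

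If $m=0$, replace the factor by the clause $K$. This yields deficiency $k-d+1$. If the result is singular, then some $x\in K$ occurs only in $K$. By Lemma \ref{lem:known}, Part 2, the clauses containing $\ol x$, of which there are at least two, all contain $K\sm\{x\}$. So setting $x$ to true yields a nonsingular UHIT of the same deficiency. In both cases the type of $F$ is recovered from that of $P$ and from one factor of the nonsingular result. \qed
\end{proof}

Now we can prove the main result.

\begin{proof}[of Theorem \ref{thm:main}]
By Lemmas \ref{lem:up} and \ref{lem:down} there is a constant $M$ such that, for $\ve\le\frac12$, the fraction of types having a nonsingular section of deficiency between $3$ and $\ve k$ is at most
\[
\sum_{3\le d\le\ve k}M^d\,d!\;k^{1.7-(d-1)}.
\]
For small fixed $\ve$ each term is at most half the previous one, so the sum is $O(k^{-0.3})$. A factorisation containing a prime of deficiency above $\ve k$ has excess at least $\ve k-1$. By Lemmas \ref{lem:tame}, \ref{lem:upper} and \ref{lem:lower}, only an exponentially small fraction of the types has such a factorisation. Let $F$ be of neither kind. The primes in its factorisations are sections, and they are nonsingular unless they are copies of $A_1$. So Part 1 follows from Lemma \ref{lem:known}.

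We prove Part 2 by induction on the number of clauses, for all residues of $F$ which occur at nodes of its factorisations. Consider two factorisations of such a residue, with root primes $P$ and $P'$. If $P=P'$, apply the induction hypothesis to the subtrees.

Otherwise let $P''$ consist of the unions of non-clashing clauses $K\in P$ and $K'\in P'$. An intersection of unions of cells is a union of cells, so $P''$ is a section of $F$. By Part 1 it has at most $25$ clauses. It is nonsingular. This is clear for the variables of a copy of $\Fd$. And if $P=\{\{x\},\{\ol x\}\}$ and the literal $x$ occurred only once in $P''$, then $P'$ would contain the unit-clause $\{x\}$, forcing $P'=P$. So for large $k$ we have $\delta(P'')=2$.

Since $P''$ has two different prime coarsenings, it is not prime. Hence it is a copy of $A_2$, and $P,P'$ are the decisions on its two variables. Fix factorisations of the four residues at $P''$. They extend to a factorisation with root $P$ and to one with root $P'$, which differ by one interchange. By the case of equal roots, these are connected to the two given factorisations. \qed
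\end{proof}

The second prime is really needed:

\begin{lemma}\label{lem:needed}
The fraction of types in $\UN{k}$ having a prime factorisation which contains $\Fd$ does not tend to $0$.
\end{lemma}
\begin{proof}
Assume the contrary. Call a factor special if its residue is a copy of $\Fd$. Every special factor occurs in some factorisation. So almost all types have no special factor, and they have $\Omega(k)$ orbits of clauses. In such a type substitute $\Fd$ on new variables for one clause.

The result has only one special factor. Indeed, a second one would have to meet the first, by primality in a single clause, and then a new variable would occur only once in its residue. So we obtain $\Omega(k\cdot\NI(k))$ different types in $\UN{k+1}$ with a special factor. By assumption $\NI(k+1)/(k\cdot\NI(k))\to\infty$, contradicting Theorem \ref{thm:count}. \qed
\end{proof}

\section{Conclusion and outlook}

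For large $k$ we obtained the following description of the layer $\UN{k}$:
\begin{itemize}
\item It has $(\gamma+o(1))^kk!$ isomorphism types (Theorem \ref{thm:count}).
\item Almost all of them are built from $A_1$ and $\Fd$, uniquely up to interchanges (Theorem \ref{thm:main}).
\item Its primes are factorially many, but they form an exponentially small fraction (Example \ref{ex:primes}, Corollary \ref{cor:types}).
\end{itemize}
These results are asymptotic, and they say nothing about small layers such as $\UN{4}$. Several questions remain open. Does the multiplicity of $\Fd$ in a random type have a limit distribution? We expect a Poisson law. What is the growth constant for primes, which we have only placed between $1$ and $25$? And how small can $n$ be in Theorem \ref{thm:lab}, which holds for $n\ge c^{\ve}$ and fails for $n=\log c+2$?

\end{document}
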